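\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\pauli}{\mathbf{P}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the $1/(4t)$ spectral gap bound\\ for random Pauli rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
We give a short proof of a theorem of Haah, Liu and Tan on the rotation $e^{\ii\theta P/2}$, where $\theta$ is a uniform angle and $P$ is a uniform nonidentity Pauli operator on $n$ qubits.
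For all $n,t\ge1$, the spectral gap of this walk is at least $1/(4t)+1/(4^n-1)$ in the $t$-th moment, and at least $1/(4^n-1)$ in every finite dimensional unitary representation of $\SU(2^n)$.
We multiply by the quadratic Casimir operator and then cancel it, so that its eigenvalues are never needed.
The proof uses no irreducible representations and no exact solution of the one-qubit walk.
It also covers their two walks on orthogonal groups.
It does not give the constant gap found later by Baer and Haah.
\end{quote}

\section{Introduction}

A distribution on the unitary group is an approximate $t$-design if its moments of order $t$ are close to those of the Haar measure.
Haah, Liu and Tan~\cite{HLT} obtained such designs by multiplying independent random Pauli rotations.
Their main theorem bounds the spectral gap of one step, and the purpose of this paper is to prove it more simply.

Put $N=2^n$, and let $\pauli_n$ consist of the $N^2-1$ nonidentity $n$-fold tensor products of $\one,\sigma^x,\sigma^y,\sigma^z$.
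All averages are uniform, all matrix norms are operator norms, and all representations are continuous.

\begin{theorem}[{\cite[Theorem~1.1]{HLT}}]\label{thm:main}
Let $n,t\ge1$ be integers, and let $\tau(U)=(U\otimes\bar U)^{\otimes t}$. Then
\begin{equation}\label{eq:moment}
\left\|\E_{\theta\sim(-\pi,\pi)}\E_{P\sim\pauli_n}\tau(e^{\ii\theta P/2})-\E_{U\sim\SU(N)}\tau(U)\right\|
\le 1-\frac1{4t}-\frac1{N^2-1}.
\end{equation}
Moreover, every finite dimensional unitary representation $\rho$ of $\SU(N)$ satisfies
\begin{equation}\label{eq:universal}
\left\|\E_{\theta\sim(-2\pi,2\pi)}\E_{P\sim\pauli_n}\rho(e^{\ii\theta P/2})-\E_{U\sim\SU(N)}\rho(U)\right\|
\le 1-\frac1{N^2-1}.
\end{equation}
\end{theorem}

In each case the spectral gap is one minus the left-hand side.
Section~\ref{sec:rotations} makes the usual translation into a problem about a sum of projectors.
Theorem~\ref{thm:gap} solves that problem in two paragraphs of linear algebra.

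\subsection{Previous spectral gap bounds and their proofs}

The original proof~\cite{HLT} splits the representation into irreducible blocks and bounds each projector there by a quadratic polynomial in its generator.
Three lemmas then control the sum of these polynomials.
All generators have the same norm, since all Pauli operators are conjugate (their Lemma~2.2).
The sum of their squares, the Casimir operator, is a scalar by Schur's lemma (Lemma~5.2).
This scalar is estimated on an extremal vector, using the representation theory of $\mathfrak{su}(2)$ (Lemma~5.3).
For~\eqref{eq:universal}, they also use that every irreducible representation of $\SU(N)$ occurs in a tensor power.

Baer and Haah~\cite{BH} found a second route, which gives a gap above $1/16$ in every representation.
Following Knabe~\cite{Kna} and Caputo~\cite{Cap}, they square the sum of projectors and group the cross terms into anticommuting triples.
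This reduces the problem to the gap of the one-qubit walk.
That gap is found by decomposing into spins and computing, for every spin, the overlaps of three zero-weight vectors~\cite[Section~4]{HLT}, which are values of Legendre polynomials.
With the one-qubit gap for each $t$ as input, this route also proves Theorem~\ref{thm:main}.
Dong and Fan~\cite{DF} build on it to compute exact gaps, such as $N(N-3)/(8(N^2-1))$ in the $t$-th moment for $n\ge3$ and $t\ge4$.
For large $t$ these results are stronger than Theorem~\ref{thm:main}, and we do not reprove them.

Our argument is closest to that of~\cite{HLT}.
From it we take the passage to projectors, the Casimir operator, and the pairing of the Pauli operators that anticommute with a given one.
The ladder identity that we use is textbook angular momentum algebra, and it also appears in their upper bound on the Casimir operator.
Our contribution is to notice that the operator inequality~\eqref{eq:key} below has a direct proof and is all that is needed.
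This removes the irreducible decomposition, Schur's lemma, the conjugacy of Pauli operators, the extremal vector, and the representation theory of $\mathfrak{su}(2)$.
No one-qubit gap takes their place.

The final cancellation resembles the use of $H^2\succeq\gamma H$ in~\cite{Kna,Cap}, with the Casimir operator as the multiplier.
Measuring contraction with the bi-invariant metric is in the spirit of Oliveira's analysis of Kac's walk~\cite{Oli}.
Casimir inequalities on irreducible blocks are also used for unitary designs in~\cite[Section~6]{HOD}.

\subsection{Implications}

\paragraph{Unitary designs.}
By~\eqref{eq:moment}, the $t$-th moment operator of $k$ steps is within $e^{-k/(4t)}$ of the Haar one in operator norm.
This is the only spectral input to~\cite[Corollary~1.2]{HLT}, which gives $\varepsilon$-approximate $t$-designs after $O(nt^2+t\log(1/\varepsilon))$ steps.

\paragraph{Orthogonal designs.}
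Theorem~\ref{thm:gap} does not mention a group.
The bounds of~\cite{HLT} for two walks on orthogonal groups therefore need only a count of pairs; see Section~\ref{sec:orthogonal}.
For Pauli rotations, the groups $\SO(2)$ and $\SO(4)$ need not be excluded.

\paragraph{Low moments.}
For $t\le N/2$, a sharper bound is derived in~\cite[Theorem~5.1]{HLT} from highest weights.
Appendix~\ref{sec:low} recovers it without them.

\subsection{Overview of the argument}

Let $J_P$ generate the represented rotation about $P$, and let $F_P$ project onto the range of $J_P$.
We must bound from below the nonzero eigenvalues of $H=\sum_PF_P$.
The commutation relations show that $C=\sum_PJ_P^2$ commutes with each $J_P$.
They also show that $C\succeq\gamma J_P^2$, with $\gamma=1+N^2/(4t)$ in the $t$-th moment.
Multiplication by $F_P$ does not change the right-hand side, so
\begin{equation}\label{eq:key}
CF_P\succeq\gamma J_P^2 .
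\end{equation}
Summing over $P$ gives $CH\succeq\gamma C$, and we cancel $C$.

\section{Random Pauli rotations}\label{sec:rotations}

Let $\rho$ be a finite dimensional unitary representation of $\SU(N)$.
Its derivative $\rho_*$, extended complex linearly, preserves commutators.
For traceless hermitian $X$, the matrix $\rho_*(X)$ is hermitian and $\rho(e^{\ii X})=e^{\ii\rho_*(X)}$.
Put $J_P=\rho_*(P/2)$, let $F_P$ be the orthogonal projector onto the range of $J_P$, and put $H=\sum_{P\in\pauli_n}F_P$.

\begin{lemma}\label{lem:projectors}
If $\rho$ is nontrivial, the norm in~\eqref{eq:universal} equals $1-h/|\pauli_n|$, where $h$ is the least nonzero eigenvalue of $H$.
For $\rho=\tau$, so does the norm in~\eqref{eq:moment}.
\end{lemma}

\begin{proof}
In both cases $\theta$ runs over a full period of $e^{\ii\theta J_P}$, because $e^{2\pi\ii P}=\one$ and $\tau(e^{\ii\pi P})=\tau(-\one)=\one$.
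The average over $\theta$ is therefore $\one-F_P$, and the average over $\theta$ and $P$ is $\one-H/|\pauli_n|\succeq0$.
By invariance of the Haar measure, $\E_U\rho(U)$ is the orthogonal projector onto the vectors fixed by $\SU(N)$.
The group is connected and $\ii\pauli_n$ spans its Lie algebra, so these vectors form $\bigcap_P\ker J_P=\ker H$.
Hence the difference of the two averages is zero on $\ker H$, and is $\one-H/|\pauli_n|$ on its orthogonal complement.
\end{proof}

\begin{definition}
A finite family $(J_P)$ of hermitian matrices is \emph{$r$-paired} if the following holds for every index $P$.
Among the other indices there are $r$ disjoint pairs $(Q,R)$ with
\begin{equation}\label{eq:triple}
[J_Q,J_R]=\ii J_P,\qquad [J_R,J_P]=\ii J_Q,\qquad [J_P,J_Q]=\ii J_R,
\end{equation}
and every matrix of the family outside these pairs commutes with $J_P$.
\end{definition}

\begin{lemma}\label{lem:pairs}
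The family $(J_P)_{P\in\pauli_n}$ is $(N^2/4)$-paired.
\end{lemma}

\begin{proof}
Of the $N^2$ Pauli strings, half commute with $P$ and half anticommute with it.
Multiplication by $P$, up to phase, splits the second half into $N^2/4$ pairs $\{Q,R\}$ with $QR=-RQ=\pm\ii P$.
Order each pair so that $QR=\ii P$.
Then $RP=\ii Q$ and $PQ=\ii R$, and applying $\rho_*$ to the commutators gives~\eqref{eq:triple}.
\end{proof}

\section{A spectral gap bound by cancelling the Casimir operator}

\begin{theorem}\label{thm:gap}
Let $(J_P)$ be an $r$-paired family, and let $\ell>0$ satisfy $\|J_P\|\le\ell$ for all $P$.
Let $F_P$ be the orthogonal projector onto the range of $J_P$.
Then every nonzero eigenvalue of $H=\sum_PF_P$ is at least $\gamma=1+r/\ell$.
\end{theorem}

\begin{proof}
(Step 1: one generator.)
Put $C=\sum_QJ_Q^2$ and fix $P$.
For each of its pairs $(Q,R)$, let $A=J_Q+\ii J_R$ and $B=J_Q^2+J_R^2$. By~\eqref{eq:triple},
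\[
[J_P,A]=A,\qquad A^\dagger A=B-J_P,\qquad AA^\dagger=B+J_P .
\]
The first identity and its adjoint show that $J_P$ commutes with $A^\dagger A$, and hence with $B$.
If $B$ and $J_P$ take the values $b$ and $m$ on a common eigenvector, the other two identities give $b\ge|m|\ge m^2/\ell$.
Thus $B\succeq J_P^2/\ell$.
Now $C$ is the sum of $J_P^2$, of $r$ such operators $B$, and of squares of hermitian matrices that commute with $J_P$. Therefore
\begin{equation}\label{eq:domination}
[C,J_P]=0\qquad\text{and}\qquad C\succeq\gamma J_P^2 .
\end{equation}

(Step 2: sum and cancel.)
By~\eqref{eq:domination}, $C$ commutes with $F_P$, and
\[
CF_P=F_PCF_P\succeq\gamma F_PJ_P^2F_P=\gamma J_P^2 .
\]
Summing over $P$ gives $CH\succeq\gamma C$.
If $Hv=hv\ne0$, it follows that $h\langle v,Cv\rangle\ge\gamma\langle v,Cv\rangle$.
Some $F_Pv$ is nonzero, so $\langle v,Cv\rangle=\sum_P\|J_Pv\|^2>0$. Hence $h\ge\gamma$.
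\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\rho=\tau$, the generator $J_P$ is a sum of $2t$ terms, each acting as $P/2$ or $-\bar P/2$ on one tensor factor. So $\|J_P\|\le t$.
By Lemmas~\ref{lem:projectors} and~\ref{lem:pairs} and Theorem~\ref{thm:gap}, the gap is at least
\[
\frac{1}{N^2-1}\left(1+\frac{N^2}{4t}\right)\ \ge\ \frac1{N^2-1}+\frac1{4t},
\]
which proves~\eqref{eq:moment}.
For any nontrivial $\rho$, take $\ell=\max_P\|J_P\|$; then $\gamma\ge1$ gives~\eqref{eq:universal}.
For trivial $\rho$, the left-hand side of~\eqref{eq:universal} is zero.
\end{proof}

\begin{remark}
The starting point of~\cite{HLT} is $F_P\succeq J_P^2/\ell^2$, which sums to $H\succeq C/\ell^2$.
Applied to all of $\tau$ with $\ell=t$, this gives only a gap of order $1/t^2$, since $C=N^2/2$ on the adjoint subrepresentation.
That is why their proof must compare $C$ with the exact norm of $J_P$ in each block.
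In $CH\succeq\gamma C$ the size of $C$ is irrelevant, and one upper bound $\ell$ serves for the whole space.
\end{remark}

\section{Orthogonal designs}\label{sec:orthogonal}

The proof of Lemma~\ref{lem:projectors} needs only a compact connected group, generators that span its Lie algebra, and angles that run over a full period.
It therefore applies to the two walks below, with $\rho(O)=O^{\otimes t}$.
By Theorem~\ref{thm:gap}, an $r$-paired family of $D$ generators of norm at most $\ell$ gives a gap of at least $(1+r/\ell)/D$.

\subsection{Antisymmetric Pauli operators}

Let $\mathbf Y_n=\{P\in\pauli_n:P^T=-P\}$.
For $n\ge3$, the following is~\cite[Theorem~6.1]{HLT}.

\begin{theorem}
For all integers $n,t\ge1$, with $N=2^n$,
\[
\left\|\E_{\theta\sim(-2\pi,2\pi)}\E_{P\sim\mathbf Y_n}(e^{\ii\theta P/2})^{\otimes t}-\E_{O\sim\SO(N)}O^{\otimes t}\right\|
\le1-\frac{2}{N(N-1)}\left(1+\frac{N(N-2)}{4t}\right).
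\]
\end{theorem}

\begin{proof}
Each Pauli string is either real symmetric or imaginary antisymmetric.
So $\ii\mathbf Y_n$ is a basis of $\mathfrak{so}(N)$, and $D=N(N-1)/2$.
Fix $P\in\mathbf Y_n$.
If $Q\in\mathbf Y_n$ anticommutes with $P$, then $(QP)^T=-QP$, so the partner of $Q$ in Lemma~\ref{lem:pairs} also lies in $\mathbf Y_n$.
Let $r$ be the number of these pairs.

Consider the map $X\mapsto PXP=-PXP^T$ on antisymmetric matrices.
In the basis $\mathbf Y_n$ its trace is $D-4r$.
It is minus the exterior square of $P$, so its trace is also $\frac12(\Tr P^2-(\Tr P)^2)=N/2$.
Hence $r=N(N-2)/8$, and we take $\ell=t/2$.
\end{proof}

\subsection{Coordinate plane rotations}

Here $N\ge3$ is any integer, and $L_{ab}=|a\rangle\langle b|-|b\rangle\langle a|$ for $1\le a<b\le N$.
Rotating by $e^{\theta L_{ab}}$ is Kac's walk, whose exact gap is known~\cite{CCL,Mas}.
We recover the bound of~\cite[Theorem~6.2]{HLT}.

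\begin{theorem}
For all integers $N\ge3$ and $t\ge1$,
\[
\left\|\E_{\theta\sim(-\pi,\pi)}\E_{a<b}(e^{\theta L_{ab}})^{\otimes t}-\E_{O\sim\SO(N)}O^{\otimes t}\right\|
\le1-\frac{2}{N(N-1)}\left(1+\frac{N-2}{t}\right).
\]
\end{theorem}

\begin{proof}
The hermitian generators $J_{ab}=\ii\rho_*(L_{ab})$ have norm at most $t$.
For $a<b<c$, the triple $(J_{ab},J_{bc},J_{ac})$ satisfies the cyclic relations~\eqref{eq:triple}, and generators with disjoint indices commute.
A given plane thus has one pair for each of the other coordinates, so $r=N-2$.
\end{proof}

\appendix

\section{Low moments}\label{sec:low}

Step~2 of Theorem~\ref{thm:gap} works for any $\gamma$ that satisfies~\eqref{eq:domination}.
For small $t$, writing $C$ in matrix units gives a larger $\gamma$.
This appendix is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[{\cite[Theorem~5.1]{HLT}}]
Let $N=2^n$ and $1\le t\le N/2$.
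Then the norm in~\eqref{eq:moment} is at most $1-\gamma/(N^2-1)$, where $\gamma=N(N-t+1)/(2t)$.
\end{theorem}

\begin{proof}
We know that $C$ commutes with every $J_Q$, so it suffices to fix $P$ and show $C\succeq\gamma J_P^2$.
For any $N\times N$ matrix $X$, let $\tau_*(X)$ be the sum of $X\otimes\one-\one\otimes X^T$ over the $t$ pairs of tensor factors.
This map preserves commutators and adjoints, and $\tau_*(\one)=0$.
Take an orthonormal eigenbasis $|a\rangle$ of $P$, and put $E_{ab}=\tau_*(|a\rangle\langle b|)$.
The sum of $\tau_*(X)^\dagger\tau_*(X)$ over a Hilbert--Schmidt orthonormal basis does not depend on the basis.
Comparing normalized Pauli strings with matrix units gives
\[
C=\frac N4\sum_{a,b}E_{ab}^\dagger E_{ab}.
\]

The $E_{aa}$ commute with each other.
They are linear combinations of the $J_Q$, so they also commute with $C$.
Since $J_P=\frac12\sum_a\pm E_{aa}$, it is enough to check the inequality on a common unit eigenvector $u$ of $C$ and the $E_{aa}$.
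Write $E_{aa}u=\mu_au$.
The product basis shows that $\mu$ is the difference of two nonnegative integer vectors, each of sum $t$.
So its positive and negative parts $\mu^\pm$ have the same sum $s\le t$, and $\|J_Pu\|\le s$.

From $[E_{ab},E_{ba}]=E_{aa}-E_{bb}$ we get
\[
\|E_{ab}u\|^2+\|E_{ba}u\|^2\ge|\mu_a-\mu_b|=|\mu_a^+-\mu_b^+|+|\mu_a^--\mu_b^-|.
\]
Each of $\mu^\pm$ has at least $N-s$ zero entries, so the sum of the right-hand side over $a<b$ is at least $2s(N-s)$.
Also $\sum_a\mu_a^2\ge\sum_a|\mu_a|=2s$.
Since $s\le t$, we conclude that
\[
\langle u,Cu\rangle\ge\frac N2\,s(N-s+1)\ge\gamma s^2\ge\gamma\|J_Pu\|^2 . \qedhere
\]
\end{proof}

\end{document}
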